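\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\fin}{\mathrm{fin}}

\begin{document}
\title{The Approximation Threshold of I/O-Efficient Sparse Neural Network Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference on a sparse feedforward neural network (FFNN) moves weights and neuron values between a slow memory and a fast memory of size $M$. Gleinig, Ben-Nun and Hoefler determined the optimal number of these movements (\emph{I/Os}) up to a factor of $2$. We improve this factor for every $M\ge3$ and determine how far it can be improved. For each fixed $M$, we give a polynomial-time algorithm with factor $2-(1+o(1))/\log_\varphi M$, where $\varphi$ is the golden ratio and $o(1)$ refers to growing $M$. We prove a hardness result of the same form and with the same leading constant, using the recently announced proof of the Unique Games Conjecture. We also lower the generic upper bound for $W$ connections, $N$ neurons and $I$ inputs from $2(W+N-I)$ to $2W+N+N/(2^{M-2}-1)$ whenever the latter is smaller. On layered networks we obtain at most $1.28$ times the optimum plus $4.6N$, and never more than $1.91$ times the optimum.
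\end{abstract}

\section{Introduction}

A processor computes only on values in its fast memory, and a large neural network does not fit there. The cost of inference therefore depends on how often values are read from and written to slow memory. These transfers are called \textbf{I/Os}. In a pruned network the connections are irregular, and a good order for processing them has to be computed from the network itself.

Gleinig, Ben-Nun and Hoefler~\cite{GBH} formalized this problem. Their main theorem states that a connected FFNN $\mathcal N$ with $W$ connections, $N$ neurons, $I$ inputs and $S$ outputs satisfies
\begin{equation}\label{old}
W+N+S\le \textbf{I/Os}(\mathcal N,M)\le 2(W+N-I)
\end{equation}
for every memory size $M\ge3$. The upper bound comes from computing one neuron after another, which is thus a 2-optimal strategy. They improve on this strategy by simulated annealing, without a better guarantee.

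This leaves three questions: (1) \emph{Does a larger memory give a \textbf{better generic bound}?} (2) \emph{What is the \textbf{best factor} that a polynomial-time algorithm can guarantee for a given memory size?} (3) \emph{Are \textbf{layered networks} easier than networks with skip connections?}

\subsection{Background and related work}

\paragraph{I/O-complexity}
The red-blue pebble game of Hong and Kung~\cite{HK} is the standard model of two-level memory. We use their idea of cutting a computation into phases with few I/Os each. Bender et al.~\cite{BBFJV} bound the worst-case cost of sparse matrix-vector multiplication up to constant factors. Greiner and Jacob~\cite{GJ} speed up sparse-dense matrix multiplication by finding unusually dense submatrices, which resemble our tiles. These are worst-case bounds, while we compare with the optimum of each instance.

\paragraph{Approximation and partial sums}
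Papp and Wattenhofer~\cite{PW} show that one-shot red-blue pebbling is Unique-Games-hard to approximate below $2$. Their memory size grows with the instance, and their model has no partial sums. Sobczyk~\cite{Sob} allows partial sums, proves NP-completeness for single-level graphs with two words of fast memory, and approximates some special cases. Papp, Sobczyk and Yzelman~\cite{PSY} prove strong inapproximability for a game with partial sums. Their objective does not charge for reading connections, so it does not transfer to the present one. We know of no earlier factor below $2$ that holds for all FFNNs in the model of~\cite{GBH}.

\paragraph{Tools}
Ordering subtrees by their demand for memory is a classical idea~\cite{SU}. Our greedy rule and its charging argument come from set cover~\cite{Chv}, and the constant $1.279$ arises from a similar calculation for Steiner trees~\cite{RZ}. Fibonacci trees are the standard tool for splitting with branch costs $1$ and $2$~\cite{Hor}. Our reduction starts from Svensson's hardness theorem for feedback vertex sets~\cite{Sve}. That theorem assumes the Unique Games Conjecture (UGC), of which a proof has appeared in a 2026 preprint~\cite{UG}.

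\subsection{Contributions}
Theorem~\ref{generic} strengthens the upper bound in \eqref{old}: the coefficient of $N$ drops from $2$ to $1$, up to an error that is exponentially small in $M$. Our main result is Theorem~\ref{main}. For every fixed $M$, it gives a polynomial-time algorithm with a factor $\alpha_M<2$, where
\[
\alpha_M=2-\frac{1}{\log_\varphi M+O(\sqrt{\log M})},\qquad \varphi=\frac{1+\sqrt5}{2}.
\]
Theorem~\ref{hard} shows that, given the UGC, it is NP-hard to beat
\[
\beta_M\ge 2-\frac{1}{\log_\varphi M-O(1)}.
\]
The two theorems determine the possible gain over the factor $2$ asymptotically, including its constant. Theorem~\ref{layered} shows that on layered networks the gain stays bounded away from zero. Only the hardness result depends on the UGC.

\section{Model and notations}

We use the model of~\cite{GBH}. An FFNN is a connected directed acyclic graph with at least one connection and no parallel connections. A connection $(u,v)$ has \textbf{source} $u$ and \textbf{target} $v$. Inputs have no incoming connections and outputs have no outgoing ones.

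Every neuron has one current value. For an input this is the input value. For any other neuron it is a partial sum, which starts as the bias. Each connection and each neuron value occupies one of the $M$ places of fast memory when it is held there. At the start, all data are in slow memory. A read or a write costs one I/O. Deleting is free, but a changed value that is still needed must be written first.

Every connection is \textbf{used} exactly once, to add the weighted value of its source to its target. For this, the connection and both values must be in fast memory, and the source must be \textbf{finished}. Inputs are finished from the start. Any other neuron finishes, and its activation function is applied, when its last incoming connection is used. At the end all outputs must be in slow memory.

\begin{Definition}
A \textbf{strategy} is a sequence of steps that performs inference under these rules. We write $\OPT=\textbf{I/Os}(\mathcal N,M)$ for the minimum number of I/Os of a strategy. An algorithm has \textbf{factor} $\alpha$ if it always returns a strategy with at most $\alpha\cdot\OPT$ I/Os.
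\end{Definition}

\subsection{Which I/Os can a strategy influence?}
We may assume that each connection is read just before it is used and deleted just afterwards. This costs exactly $W$ I/Os. We call the remaining ones \textbf{neuron I/Os}. Let $X$ be the number of neuron I/Os of a fixed optimal strategy, and let $R$ of them be reads. Then
\begin{equation}\label{lower}
\OPT=W+X\ge W+R+S,\qquad R\ge N.
\end{equation}

\section{Bounds for inference}

The strategy behind \eqref{old} may read a source for every connection. We choose the order of the neurons so that almost every neuron finds one of its sources already in fast memory.

\begin{Theorem}\label{generic}
Let $M\ge3$, $\tau=2^{M-2}-1$ and $\mu=\min\{N-I,\ I+N/\tau\}$. In time polynomial in $N$, independently of $M$, we can find a strategy with at most $2W+\mu$ reads and $N-I$ writes. In particular,
\begin{equation}\label{new}
\OPT\le 2W+N+N/\tau .
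\end{equation}
For $M=3$ this strategy has factor $3/2$.
\end{Theorem}

The choice $\mu=N-I$ is the bound of~\cite{GBH}. One input connected to $S$ outputs needs $W+N+S=2W+N$ I/Os, so the coefficient of $N$ in \eqref{new} cannot be lowered below $1$.

The order comes from the following lemma. In a rooted forest, $\size(v)$ denotes the number of descendants of $v$, including $v$.

\begin{Lemma}\label{forest}
In polynomial time we can find an ordered spanning forest of $\mathcal N$ with these properties. Its roots are the inputs, and each parent has a connection to each of its children. Its preorder is a topological order of $\mathcal N$. The children of each neuron appear in order of nondecreasing size.
\end{Lemma}

\begin{proof}
We visit the neurons one at a time. An unvisited neuron is \emph{ready} if all its predecessors are visited. The unvisited neurons are exactly those reachable from a ready neuron, where every neuron reaches itself. The \emph{cascade} $C(v)$ of a ready neuron $v$ consists of the neurons reachable from $v$ and from no other ready neuron.

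The procedure $\mathrm{Visit}(v)$ marks $v$ as visited. The neurons that become ready through this step are the children of $v$. While $v$ has an unvisited child, the procedure calls itself on such a child whose current cascade is smallest. We call $\mathrm{Visit}$ on each input in turn. Only ready neurons are visited, so the preorder is topological.

When $\mathrm{Visit}(v)$ returns, every neuron that became ready during the call has been visited. The net effect on the set of ready neurons is thus the removal of $v$. Hence the call visits exactly the cascade that $v$ had when it began, and the cascades of the other ready neurons can only grow. If $w$ is chosen before its sibling $w'$, then at the moment of this choice $\size(w)=|C(w)|\le|C(w')|\le\size(w')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
Call a neuron \emph{light} if its size is less than $\tau$, and \emph{heavy} otherwise. We process the non-input neurons in preorder. For a neuron $w$ with parent $v$ we do the following.
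\begin{enumerate}
\item Read the bias of $w$. Read $v$ if it is not in fast memory, and call this a \emph{miss}. Use $(v,w)$.
\item If $w$ is light and has a later sibling, \emph{hold} $v$ in fast memory until that sibling is processed. Otherwise delete $v$.
\item Use the other incoming connections of $w$ one by one. Each source that is not held is read and then deleted.
\item Write $w$. Keep it in fast memory if it has a child, which is then the next neuron. Otherwise delete it.
\end{enumerate}

We first check the memory. While $w$ is processed, the held neurons are ancestors $v_1,\dots,v_p$ of $w$, listed from the top. The child $w_i$ of $v_i$ on the path to $w$ is light and has a later sibling, which is at least as large. So for $i\ge2$,
\[
\size(w_{i-1})\ge\size(v_i)\ge2\,\size(w_i)+1 .
\]
If $p\ge1$, this gives $2^p-1\le\size(w_1)<\tau$. Hence $p\le M-3$. Three places remain for $w$, a source and a connection.

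We read $W$ connections and $N-I$ biases, and at most $W-(N-I)$ sources in step 3. The number of reads is therefore at most $2W$ plus the number of misses. There are $N-I$ writes and at most $N-I$ misses.

A miss occurs only at the first child of an input or directly after a heavy sibling. The first case occurs at most $I$ times. For the second, note that the heavy neurons form a subforest and that later siblings of a heavy neuron are heavy. The number of such misses is thus the sum, over the inner vertices of this subforest, of the number of heavy children minus one. This is at most the number of leaves of the subforest. These leaves have disjoint subtrees of size at least $\tau$, so there are at most $N/\tau$ of them. This proves the bound $2W+\mu$, and \eqref{new} follows.

Now let $M=3$. The misses occur at first children of roots and at children that are not first, so they number at most the leaves of the whole forest. A leaf is an output or the source of a connection outside the forest. There are thus at most $S+W-(N-I)$ misses, and at most $3W+S$ I/Os in total. On the other hand, only two neuron values fit beside a connection, so every use needs a new neuron read. Hence $R\ge W$ and $\OPT\ge2W+S$.
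\end{proof}

\section{Greedy Tiling: Adapting the strategy to the FFNN and memory size}

Theorem~\ref{generic} beats the factor $2$ when $R$ is not much smaller than $W$. If $R$ is much smaller, the optimal strategy must exploit small dense parts of the network. We show that such parts can then be exploited in \emph{every} topological order, at a logarithmic loss.

\begin{Theorem}\label{main}
There is a deterministic algorithm with running time $N^{M+O(1)}$ and factor $\alpha_M<2$. Here $\alpha_3=3/2$, and for $M\ge4$,
\[
\alpha_M=2-\frac{1-1/\tau}{\lambda+2+\sqrt{2\lambda+1}},
\]
where $\tau=2^{M-2}-1$, $q=\lceil\sqrt{\log_\varphi M}\,\rceil$ and
\[
\lambda=\Big(1+\frac1q\Big)\Big(\log_\varphi\big((q+1)M\big)+q+3\Big).
\]
\end{Theorem}

Since $\lambda=\log_\varphi M+O(\sqrt{\log M})$, this is the factor stated in the introduction. The proof needs three lemmas.

\subsection{Choosing tiles}
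Fix any topological order of the neurons. A \textbf{tile} is a nonempty set $T$ of connections such that all its sources precede all its targets. To \textbf{run} $T$ means to use all its connections, starting with an empty fast memory and finished sources, and to leave the updated targets in slow memory. Each tile comes with a \textbf{price}, which is a number of neuron I/Os that suffices to run it. Any subset can be run at the same price.

Given a family of tiles, \emph{Greedy Tiling} starts with all connections unassigned. It finds the tile with the smallest price per unassigned connection. If this ratio is below $1$, it assigns these connections to the tile and repeats. Otherwise it stops.

The resulting strategy gives each non-input neuron $w$ a turn, in the fixed order. First it runs the assigned connections of all chosen tiles whose earliest target is $w$. Then it reads $w$, uses the unassigned connections into $w$ with one source read each, and writes $w$. This is valid: the sources of a tile are finished before the turn of its earliest target, and every tile with target $w$ has been run by the end of the turn of $w$.

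Define $\Psi(Z)=Z(1+\ln(W/Z))$ for $0<Z\le W$, and $\Psi(Z)=W$ for $Z>W$.

\begin{Lemma}\label{greedy}
If some tiles of the family cover all connections at a total price of at most $Z$, then Greedy Tiling uses at most $W+2N+\Psi(Z)$ I/Os.
\end{Lemma}

\begin{proof}
Reading the connections costs $W$. Reading and writing each neuron in its turn costs at most $2N$. It remains to pay for the chosen tiles and for one read per unassigned connection. We spread the price of each chosen tile evenly over the connections assigned to it.

Number the connections $W,W-1,\dots,1$ in the order of assignment, with the unassigned ones last. When $r$ connections are unassigned, some tile of the cover has ratio at most $Z/r$. So an assigned connection with number $i$ pays at most $\min\{1,Z/i\}$. If the algorithm stops with $r>0$, then $Z/r\ge1$, and the same bound holds for the unassigned connections. The total is at most $\int_0^W\min\{1,Z/u\}\,du=\Psi(Z)$.
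\end{proof}

\subsection{A cheap cover exists}
Let $A$ and $B$ be sets of neurons such that $A$ precedes $B$ and $|B|\le M-2$. The connections from $A$ to $B$ form a tile, which we call a \textbf{block}. Its price is $|A|+2|B|$: we read the targets, pass the sources through fast memory one by one, and write the targets.

The unequal costs of sources and targets lead to the golden ratio. Let $f_0=f_1=1$ and $f_r=f_{r-1}+f_{r-2}$, so that $\varphi^{r-1}\le f_r\le\varphi^r$.

\begin{Lemma}\label{split}
Let $V$ be an ordered set with $|V|\le f_r$. There is a list of pairs $(A,B)$ of subsets, with $A$ preceding $B$, such that each pair $u<v$ lies in exactly one product $A\times B$, and $\sum(|A|+2|B|)\le r|V|$.
\end{Lemma}

\begin{proof}
We use induction on $r$. For $r\le1$ the list is empty. If $|V|\le f_{r-1}$, the induction hypothesis applies directly. Otherwise let $A$ be the first $f_{r-1}$ elements and $B$ the rest, so that $|B|\le f_{r-2}$. Take $(A,B)$ together with the lists for $A$ and for $B$. The sum is at most $|A|+2|B|+(r-1)|A|+(r-2)|B|=r|V|$.
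\end{proof}

\begin{Lemma}\label{cover}
For $M\ge4$ and every topological order, there are blocks of total price at most $\lambda R$ that cover all connections.
\end{Lemma}

\begin{proof}
Cut the optimal strategy into \emph{phases} of $qM$ neuron reads each; the last may have fewer. Let $V_j$ be the set of neurons that are in fast memory at some time in phase $j$. There are at most $R/(qM)$ boundaries between phases, and at most $M$ values are carried across each. Hence
\[
|V_j|\le(q+1)M,\qquad \sum_j|V_j|\le(1+1/q)R .
\]
Every connection has both ends in some $V_j$. Apply Lemma~\ref{split} to $V_j$ in the fixed topological order, with $r\le\log_\varphi((q+1)M)+2$. Every connection within $V_j$ then goes from $A$ to $B$ for one of the pairs.

To obtain blocks, divide each $B$ into $\lceil|B|/(M-2)\rceil$ parts of size at most $M-2$. This raises the price of the pair by at most $|A||B|/(M-2)$. Since $\sum|A||B|=\binom{|V_j|}{2}$ and $2(M-2)\ge M$, the total increase is at most $|V_j|^2/M\le(q+1)|V_j|$. So the blocks of phase $j$ cost at most $(r+q+1)|V_j|$. Summing over $j$ gives the claim.
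\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Theorem~\ref{generic} covers $M=3$. For $M\ge4$ we return the cheaper of two strategies: the one from Theorem~\ref{generic}, and Greedy Tiling with all blocks.

To find the best block, we enumerate $B$ and the size of $A$. The best $A$ then consists of the neurons before $B$ with the most unassigned connections into $B$. There are at most $W$ rounds, so the running time is $N^{M+O(1)}$.

Let $\gamma=1-1/\tau$. By \eqref{new}, Lemmas~\ref{greedy} and~\ref{cover}, and $N\le R$, the two strategies have costs
\[
C_1\le2W+(2-\gamma)R,\qquad C_2\le W+2R+\Psi(\lambda R).
\]
Let $\Delta=\lambda+1+\sqrt{2\lambda+1}$, which satisfies $(\Delta-\lambda)^2=2\Delta$. If $W\le\Delta R$, then
\[
2(W+R)-C_1\ge\gamma R\ge\gamma\,\frac{W+R}{\Delta+1}.
\]
If $W>\Delta R$, then $z=\lambda R/W<\lambda/\Delta<1$. Using $\ln(1/u)\ge1-u$, we get
\begin{align*}
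2(W+R)-C_2&\ge W-\Psi(zW)=W\int_z^1\ln\frac1u\,du\\
&\ge W\,\frac{(1-z)^2}{2}\ge\frac W\Delta\ge\frac{W+R}{\Delta+1}.
\end{align*}
In both cases $\min\{C_1,C_2\}\le\alpha_M(W+R)\le\alpha_M\OPT$.
\end{proof}

\subsection{Layered networks}
An FFNN is \textbf{layered} if every connection goes from some layer $i$ to layer $i+1$. Pruned multi-layer perceptrons have this form. For them the logarithmic loss disappears.

\begin{Theorem}\label{layered}
For every fixed $M\ge3$ there is a polynomial-time algorithm whose strategy on a layered FFNN uses at most
\[
\min\{1.28\,\OPT+4.6N,\ \ 1.91\,\OPT\}
\]
I/Os.
\end{Theorem}

\begin{proof}
Order the neurons by layer, and now let $q=3000$. As tiles we take all sets of connections between two consecutive layers that have at most $(q+1)M$ endpoints. The price of a tile is the minimum number of neuron I/Os needed to run it. For fixed $M$ there are polynomially many tiles, and each price can be found by exhaustive search in constant time.

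Cut the optimal strategy into phases as in Lemma~\ref{cover}. The connections from layer $i$ to layer $i+1$ that are used in phase $j$ form a tile $T_{ij}$, if there are any. We add two kinds of steps to the strategy. At each phase boundary, we write and delete all neuron values in fast memory, and read them again in the new phase. When a non-input neuron finishes, we write it, delete it and read it again. There are now at most $Z=(1+2/q)X+2N$ neuron I/Os.

Consider the steps of phase $j$ on a neuron of layer $i$. Up to and including the write upon finishing, we attribute them to $T_{i-1,j}$. All later steps, and all steps on inputs, go to $T_{ij}$. The steps attributed to a tile, together with the uses of its connections, run that tile. So the tiles $T_{ij}$ form a cover of price at most $Z$.

For $\theta\ge1$ we have $\Psi(Z)\le\theta Z+e^{-\theta}W$, because $z(1-\ln z)-\theta z$ has maximum $e^{-\theta}$. Take $\theta=1.279$, for which $1+e^{-\theta}\le\theta$. By Lemma~\ref{greedy}, Greedy Tiling costs at most
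\[
\theta(W+Z)+2N\le1.28\,\OPT+4.6N .
\]
We return the cheaper of this strategy and the one from Theorem~\ref{generic}. For $M=3$ the latter has factor $3/2$. For $M\ge4$ it costs at most $2W+\frac43N\le2\,\OPT-\frac23N$. If $N\le0.136\,\OPT$, the first strategy costs at most $1.91\,\OPT$. Otherwise the second does.
\end{proof}

\section{Fibonacci Grids: The limit of polynomial-time algorithms}

Greedy Tiling makes no attempt to choose a good topological order. We now show that no efficient algorithm can gain much by trying.

Let $M\ge4$ and $K=M-2$. Define $\ell_r=f_{r+1}-1$ for $r\ge-1$. Thus $\ell_{-1}=\ell_0=0$ and
\[
\ell_r=\ell_{r-1}+\ell_{r-2}+1\qquad(r\ge1),
\]
which gives the lengths $1,2,4,7,12,\dots$ The \textbf{row graph} has vertices $1,\dots,K$ and all edges $(i,i+\ell_r)$ with $r\ge1$, $r\ne2$ and $i+\ell_r\le K$. Let $E$ be its number of edges.

\begin{Theorem}\label{hard}
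Assume the UGC. For every fixed $M\ge4$, it is NP-hard to approximate $\textbf{I/Os}(\mathcal N,M)$ within any constant factor below
\[
\beta_M=\frac{2E+3K-1}{E+2K}=2-\frac{K+1}{E+2K}.
\]
For large $M$ we have $\beta_M\ge2-1/(\log_\varphi M-O(1))$.
\end{Theorem}

We reduce from the following problem. A vertex set of a directed graph is \emph{acyclic} if it induces no directed cycle.

\begin{Lemma}[Svensson {\cite[Theorem 1.1]{Sve}}]\label{sve}
Assume the UGC. For every $\epsilon>0$ it is NP-hard to distinguish, for a directed graph $D$ with vertex set $V$, between these cases:
\begin{itemize}
\item Yes: some acyclic set has at least $(1-\epsilon)|V|$ vertices.
\item No: every acyclic set has at most $\epsilon|V|$ vertices.
\end{itemize}
\end{Lemma}

In Svensson's formulation, the Yes case has $k$ disjoint sets of size at least $(1-\epsilon')|V|/k$, any $k-1$ of which have an acyclic union. In the No case every feedback vertex set has size at least $(1-\epsilon')|V|$. Lemma~\ref{sve} follows with $k\ge2/\epsilon$ and $\epsilon'=\epsilon/2$.

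\subsection{The construction}
Let $0<\epsilon<1/2$, $h=\lceil|V|/\epsilon\rceil$ and $\mathcal X=V^{K-1}$. For each $x\in\mathcal X$ we build a \textbf{grid} of neurons $(x,i,c)$, with columns $1\le i\le K$ and rows $1\le c\le h$. There are four types of connections.

\textbf{1)} Each row is a copy of the row graph: $(x,i,c)\to(x,j,c)$ for each of its edges $(i,j)$.

\textbf{2)} Each column is a path: $(x,i,c)\to(x,i,c+1)$.

\textbf{3)} Let $i<K$, let $(x_i,y_i)$ be an arc of $D$, and let $x$ and $y$ agree in all other coordinates. Then there is a \textbf{link} $(x,i,h)\to(y,i+1,1)$.

\textbf{4)} One additional input neuron is connected to every $(x,1,1)$.

Every connection between grid neurons increases the pair (column, row) lexicographically, so the network is acyclic. It is connected, it has only one input, and its size is polynomial for fixed $M$ and $\epsilon$.

Let $P=h|\mathcal X|$ be the total number of rows. In the rest of this section, $O(\cdot)$ hides constants that depend only on $M$, except in the final estimate of $\beta_M$. There are at most $K|V||\mathcal X|=O(\epsilon P)$ links, and $|\mathcal X|\le\epsilon P$. Hence
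\begin{equation}\label{sizes}
N=KP+1,\qquad W=(E+K\pm O(\epsilon))P .
\end{equation}

A grid is cheap if it is computed row by row, and expensive if it is computed column by column. The graph $D$ decides which of the two is possible for most grids.

\subsection{Computing row by row}

\begin{Lemma}\label{yes}
In the Yes case, $\OPT\le(E+2K+O(\epsilon))P$.
\end{Lemma}

\begin{proof}
Let $U$ be the large acyclic set, and number it topologically. Call the grid $x$ \emph{good} if $x\in U^{K-1}$. At most a fraction $K\epsilon$ of the grids are not good. We claim that contracting each good grid to one vertex leaves an acyclic graph.

A cycle would have to pass through a good grid. Suppose it leaves a good grid through a link from column $i$ and enters a grid $y$ that is not good. Then $y_i\notin U$, and the cycle is in column $i+1$. Outside the good grids the column index never decreases, and a link from column $i'$ changes only coordinate $i'$. So coordinate $i$ stays outside $U$, and the cycle never returns to a good grid. The cycle therefore consists of links between good grids. But each such link increases the sum of the numbers of the coordinates, which is a contradiction.

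We follow a topological order of the contracted graph. For a non-input neuron outside the good grids, we read its bias, read a source for each incoming connection, and write the result.

We compute a good grid row by row and from left to right. Fast memory keeps the most recently finished neuron of each column. These at most $K$ values include all sources within the grid that the next neuron needs. Two places remain for that neuron and a connection. Once $(x,i,c)$ is finished, we delete $(x,i,c-1)$, whose outgoing connections have all been used. In the first row at most $K-1$ values are kept while a neuron is computed, which leaves a place for sources outside the grid. Only the last row is written.

Reading every connection and every neuron once costs $W+N$. The other I/Os come from connections of types 3 and 4, from last rows, and from grids that are not good. They number $O(\epsilon P)$, and \eqref{sizes} gives the claim.
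\end{proof}

\subsection{Computing column by column}
The next lemma is the counterpart of Lemma~\ref{split}. It says that the edges across any position of the row graph can be paid for at a price of $1$ per source and $2$ per target.

\begin{Lemma}\label{charge}
Fix $t\in\{1,\dots,K\}$. Each edge $(i,j)$ of the row graph with $i\le t\le j$ can be charged to one of its ends so that the following holds. Vertex $t$ gets no charge. Every vertex $i<t$ gets at most one. Every vertex $j>t$ gets at most two, and vertex $t+1$ gets at most one.
\end{Lemma}

\begin{proof}
Let $j-i=\ell_r$. If $t-i>\ell_{r-1}$, we charge $i$. Then $i<t$, and $\ell_{r-1}<t-i\le\ell_r$ determines $r$ from $i$.

Otherwise we charge $j$. Then $j-t\ge\ell_r-\ell_{r-1}=\ell_{r-2}+1$. So $j>t$, and $\ell_{r-2}<j-t\le\ell_r$ leaves at most two values of $r$ for a given $j$. For $j=t+1$ these are $r=1$ and $r=2$, and $r=2$ does not occur.
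\end{proof}

\begin{Lemma}\label{no}
In the No case, $\OPT\ge(2E+3K-1-O(\epsilon))P$.
\end{Lemma}

\begin{proof}
Fix any strategy, and let $\fin(v)$ be the step at which neuron $v$ finishes. Call the grid $x$ \emph{serial} if $\fin(x,i,h)<\fin(x,i+1,1)$ for all $i<K$.

\emph{Most grids are serial.} Fix $i$ and all coordinates except the $i$-th. Write $x^v$ for the grid whose $i$-th coordinate is $v$. Let $U$ be the set of those $v$ for which $x^v$ violates the $i$-th inequality. For an arc $(u,v)$ within $U$, the link and the violation give
\[
\fin(x^u,i,h)<\fin(x^v,i+1,1)<\fin(x^v,i,h).
\]
So $U$ is acyclic and $|U|\le\epsilon|V|$. Summing over $i$, at most a fraction $K\epsilon$ of the grids are not serial.

\emph{Epochs and debts.} Cut the strategy after each step that finishes a neuron in the last row of any grid. This gives at most $K|\mathcal X|+1=O(\epsilon P)$ \emph{epochs}. The \emph{debt} of a neuron in an epoch is
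\begin{itemize}
\item $2$ if it is the target of a connection used in this epoch and also an end of a connection used in a later epoch;
\item otherwise $1$ if it is an end of a connection used in this epoch;
\item otherwise $0$.
\end{itemize}
A neuron with positive debt must be read during the epoch, unless it is in fast memory at the start. A neuron with debt $2$ must also be written during the epoch, unless it is in fast memory at the end. So the number of neuron I/Os is at least the total debt minus $2M$ per epoch.

We claim that in every row $c$ of a serial grid $x$, the debts of the $K$ neurons, summed over all epochs, are at least $E+2K-1$.

\emph{Paying for the row edges.} Consider an epoch at whose start the grid is not completely finished. Let $t$ be its first column with an unfinished neuron. Then $(x,t,h)$ is unfinished, and the epoch ends at the latest when this neuron finishes. Since the grid is serial, no neuron in a column after $t$ is finished by the end of the epoch. Every row edge $(i,j)$ used in the epoch therefore has $i\le t\le j$.

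Charge the edges of row $c$ used in this epoch as in Lemma~\ref{charge}. A charged neuron $i<t$ has debt at least $1$. A charged neuron $j>t$ is a target in this epoch and is still unfinished at its end, so it has debt $2$. Thus every neuron's debt covers its charges. Over all epochs, the charges in row $c$ add up to $E$.

\emph{The surplus.} For each $t$, consider the epoch in which $(x,t,c)$ finishes. In this epoch the first unfinished column is $t$, so different $t$ give different epochs. The neuron $(x,t,c)$ has debt at least $1$ and no charge.

If $t<K$, we find one more uncharged unit. The edge $(t,t+1)$ of row $c$ is used either in this epoch or later. If it is used later, $(x,t,c)$ has debt $2$. If it is used in this epoch, $(x,t+1,c)$ has debt $2$ and at most one charge. The uncharged debt in the row is thus at least $2K-1$, which proves the claim.

At least $(1-K\epsilon)P$ rows belong to serial grids. So the strategy uses at least
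\[
W+(1-K\epsilon)(E+2K-1)P-O(\epsilon P)
\]
I/Os, and \eqref{sizes} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
The ratio of the bounds in Lemmas~\ref{no} and~\ref{yes} tends to $\beta_M$ as $\epsilon\to0$. For small enough $\epsilon$, an approximation within a constant below $\beta_M$ would therefore decide the problem of Lemma~\ref{sve}.

It remains to estimate $E$. For $1\le r\le\lfloor\log_\varphi K\rfloor-1$ we have $\ell_r<\varphi^{r+1}\le K$. Omitting $r=2$ leaves at least $\log_\varphi K-3$ such lengths, and their sum is at most $K/(1-1/\varphi)<3K$. Each contributes $K-\ell_r$ edges. Hence $E\ge K(\log_\varphi K-6)$, and $(E+2K)/(K+1)\ge\log_\varphi M-O(1)$.
\end{proof}

\begin{Corollary}
Assume the UGC and $\mathrm P\ne\mathrm{NP}$. Let $\rho(M)$ be the infimum of the factors achievable in polynomial time for memory size $M$. Then $\rho(M)<2$ for all $M\ge3$, and
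\[
\lim_{M\to\infty}\big(2-\rho(M)\big)\log_\varphi M=1 .
\]
\end{Corollary}

\begin{proof}
Theorems~\ref{main} and~\ref{hard} give $\rho(M)\le\alpha_M$ for $M\ge3$ and $\rho(M)\ge\beta_M$ for $M\ge4$.
\end{proof}

\section{Discussion}

\subsection{What the generic bounds can tell}
By \eqref{sizes}, the Yes instances cost about $W+N$, and the No instances cost at least about $2W+(1-1/K)N$. For large $M$, it is thus hard to tell whether a network lies near the lower bound in \eqref{old} or near the upper bound \eqref{new}. In particular, no constant factor below $2$ is achievable when $M$ is part of the input.

\subsection{Cost of finding the strategy}
The strategy is computed once per network, before inference. Theorem~\ref{generic} is efficient for all memory sizes. The running times in Theorems~\ref{main} and~\ref{layered} have exponents that grow with $M$. These two theorems locate the limits of approximation, and they are not meant as practical methods for large caches.

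\subsection{Remaining gaps}
The denominators in $\alpha_M$ and in our estimate of $\beta_M$ differ by $O(\sqrt{\log M})$. We do not determine $\rho(M)$ exactly for any particular $M$, and we prove no lower bound that matches Theorem~\ref{layered}.

\section{Conclusions}

The factor $2$ for sparse FFNN inference can be beaten for every fixed memory size. The best possible gain in polynomial time is $(1+o(1))/\log_\varphi M$, given the UGC and $\mathrm P\ne\mathrm{NP}$. The golden ratio appears in both bounds for the same reason: bringing a finished value into fast memory costs one I/O, while updating a partial sum costs two. The hard networks rely on skip connections. Without them, a factor of $1.91$ is achievable for every fixed memory size, and the guarantee approaches $1.28$ as the number of connections per neuron grows.

\end{document}
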